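# OPTIMAL GRADIENT METHODS FOR QUASI-VARIATIONAL INEQUALITIES WITH A MOVING SET: THE EXACT ERROR FOR EVERY PRESCRIBED SCHEDULE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider quasi-variational inequalities with a moving set $c(x)+C_0$. The map $c$ is Lipschitz continuous, and the operator $F$ satisfies the standard inequality for gradients of smooth strongly convex functions. For every prescribed finite schedule of evaluations of $F$, evaluations of $c$ and projections onto $C_0$, we determine exactly the smallest worst-case error of a deterministic method, in a Hilbert space of sufficiently large dimension. The error is given by a semidefinite program with blocks of order at most three, whose solution yields an optimal method. Each of $F$ and $c$ may or may not be assumed to be a gradient. We prove the theorem for general systems of monotone inclusions coupled through scalar coefficients, and derive optimal rates in closed form for the basic schedules.

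*Key words:* quasi-variational inequalities, gradient-type methods, optimal methods, lower complexity bounds, semidefinite programming

## 1. INTRODUCTION

Let $H$ be a real Hilbert space. We study the problem of finding $x_*\in C(x_*)$ such that

$$\langle F(x_*),y-x_*\rangle\ge 0\quad\forall y\in C(x_*),\qquad C(x)=c(x)+C_0. \tag{1.1}$$

The set $C_0$ is nonempty, closed and convex, and $c:H\to H$ is $l$-Lipschitz continuous with $l>0$. For some $0<\mu<L$ and all $x,y\in H$, the operator $F$ satisfies

$$\|F(x)-F(y)\|^2+\mu L\|x-y\|^2\le (L+\mu)\langle F(x)-F(y),x-y\rangle. \tag{1.2}$$

This holds, in particular, for every $L$-Lipschitz gradient of a $\mu$-strongly convex function (see [14]).

For $\mu$-strongly monotone $L$-Lipschitz operators, unique solvability was proved by Noor and Oettli [16] when $l+\sqrt{1-\mu^2/L^2}<1$, and by Nesterov and Scrimali [15] when $l<\mu/L$. For gradients, Wachsmuth [23] found the sharp condition

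$$l<l_*:=\frac{2\sqrt{\mu L}}{L+\mu}.$$

Many methods have been proposed, among them extragradient, two-step, inertial and decoupling methods (see [1,7,10,19]). Jaćimović and Mijajlović [6] proved convergence estimates for a relaxed gradient projection method under (1.2) when $l<l_*/3$. They named the comparison of such methods with other techniques as a problem for future study.

We compare these methods with all deterministic methods that call on the data in the same order. Problem (1.1) has three sources of information: $F$, $c$ and the projection onto $C_0$. Our main result, Theorem 3, gives the exact minimax error and an optimal method for every prescribed finite schedule of calls, provided that $\dim H$ is large enough. It applies to any number of monotone operators, subdifferentials and normal cones coupled through scalar coefficients, under a mild nondegeneracy condition.

For $l<l_*$ and $\dim H=\infty$ it has the following consequences.

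- Several consecutive projections are never better than one.
- If $F$ and $c$ are evaluated simultaneously and neither is assumed to be a gradient, plain gradient projection is exactly optimal after any number of steps.
- For the same class, evaluating $F$ and $c$ in turn, each followed by a projection, gives a strictly better rate, which we compute.
- If $F$ is a gradient, acceleration of order $\sqrt{L/\mu}$ is possible in the whole range $l<l_*$. We compute the optimal rate for simultaneous evaluations.

Exact minimax results are known for several particular problems. They include smooth strongly convex minimization (Drori and Taylor [4,20]), its composite version (Upadhyaya, Berg Thomsen, Dieuleveut and Taylor [21]) and fixed points of contractions (Park and Ryu [17]). Semidefinite programs are also a standard tool for analysing a given method [5,9]. Optimizing over the method leads in general to nonconvex programs [3], although convex formulations exist in special cases [18,20]. Such an optimization does not by itself bound the error of arbitrary methods. The new point here is that, for every schedule, the design problem is convex and its dual yields a lower bound for all deterministic methods. We know of no earlier theorem of this kind.

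Section 2 collects known results and rewrites (1.1) as a system of inclusions. Section 3 describes the class of methods, the semidefinite program and the algorithm. Section 4 contains the main theorem and its consequences.

## 2. PRELIMINARIES

A set $G\subset H\times H$ is *monotone* if $\langle p-p',u-u'\rangle\ge0$ for all $(p,u),(p',u')\in G$. Every monotone set is contained in a maximal one. We denote the projection onto $C_0$ by $\mathcal P_{C_0}$ and the conjugate of a convex function $g$ by $g^*$.

**Theorem 1.** [8,11,12]

*(a) A nonexpansive map from a subset of one Euclidean space into another has a nonexpansive extension to the whole space.*

*(b) The formula $G=\{(\frac{w+R(w)}2,\frac{w-R(w)}2):w\in H\}$ is a bijection between nonexpansive maps $R:H\to H$ and maximal monotone sets $G$.*

*(c) In (b), $G$ is the graph of the subdifferential of a proper closed convex function if and only if $R$ is a gradient.*

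**Theorem 2.** [2] *If a semidefinite minimization problem is strictly feasible and bounded below, then its Lagrange dual has a solution, and the two optimal values are equal.*

We also need a standard interpolation argument. Call finitely many quadruples $(p^i,u^i,\varphi^i,\psi^i)\in H^2\times\mathbb R^2$ *compatible* if

$$\varphi^i+\psi^{i'}\ge\langle p^i,u^{i'}\rangle\quad\text{for all } i,i',$$

including $i=i'$. Their *envelope* $g$ is the largest convex function with $g(p^i)\le\varphi^i$ for all $i$. It is proper and closed, and its domain is $\operatorname{conv}\{p^i\}$. Since $g^*(v)=\max_i(\langle p^i,v\rangle-\varphi^i)$, we have

$$g(p^i)\le\varphi^i,\qquad g^*(u^i)\le\psi^i. \tag{2.1}$$

If $\varphi^i+\psi^i=\langle p^i,u^i\rangle$, the Fenchel–Young inequality therefore gives $u^i\in\partial g(p^i)$. If all $\varphi^i$ vanish, $g$ is the indicator function of a polytope.

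Linear forms on $\mathbb R^n$ act on $\zeta\in H^n$ by taking linear combinations of the components. A quadratic form $Q$ on $\mathbb R^n$ acts on $H^n$ by replacing products with inner products, and we denote its value by $Q[\zeta]$. Inequalities between quadratic forms remain valid on $H^n$, because a nonnegative form is a sum of squares. The first coordinate of $\zeta$ is always denoted by $x$.

**Definition.** Fix linear forms $p_j,u_j$ on $\mathbb R^n$, $j=1,\dots,m$, with $p_j+u_j\ne0$. A *monotone system* is the problem of finding $\zeta_*\in H^n$ such that

$$(p_j(\zeta_*),u_j(\zeta_*))\in G_j,\qquad j=1,\dots,m. \tag{2.2}$$

Each index $j$ has one of three prescribed types:

- **(M)** $G_j$ is a maximal monotone set;
- **(S)** $G_j$ is the graph of the subdifferential of a proper closed convex function;
- **(N)** $G_j$ is the graph of the normal cone map of a nonempty closed convex set, and $p_j,u_j$ are linearly independent.

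A *call* of $G_j$ at $w\in H$ returns the unique pair $(p,u)\in G_j$ with $p+u=w$.

To write (1.1) in this form, set

$$r=\frac{L-\mu}{L+\mu},\qquad d(x)=x-\frac{2}{L+\mu}F(x).$$

Expanding the square shows that (1.2) holds if and only if $d$ is $r$-Lipschitz continuous. Note that $r^2+l_*^2=1$. Take $n=m=3$, with coordinates $\zeta=(x,d,c)$ and indices $j\in\{F,c,\mathcal P\}$, and put

$$p_F=\frac{rx+d}2,\quad u_F=\frac{rx-d}2,\qquad p_c=\frac{lx+c}2,\quad u_c=\frac{lx-c}2,$$

$$p_{\mathcal P}=x-c,\qquad u_{\mathcal P}=\frac{d-x}2. \tag{2.3}$$

Let $G_F$ and $G_c$ correspond, by Theorem 1(b), to the maps $w\mapsto d(w/r)$ and $w\mapsto c(w/l)$. Let $G_{\mathcal P}$ be the graph of the normal cone map of $C_0$. Then (2.2) says exactly that $\zeta_*=(x_*,d(x_*),c(x_*))$ and that $x_*$ solves (1.1).

The three calls are an evaluation of $F$, an evaluation of $c$ and a projection onto $C_0$. The index $\mathcal P$ has type (N). The index $F$ has type (S) if $F$ is assumed to be a gradient, and type (M) otherwise; the same rule applies to $c$. By Theorem 1, every system with these forms and types comes from a problem (1.1).

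## 3. PROJECTION GRADIENT METHODS AND THEIR OPTIMAL GENERALIZATION

The gradient projection method with step $2/(L+\mu)$ is

$$x_{k+1}=\mathcal P_{C(x_k)}[d(x_k)]=c(x_k)+\mathcal P_{C_0}[d(x_k)-c(x_k)]. \tag{3.1}$$

Its behaviour follows from the identity

$$d^2+c^2+2(x-c)(x-d)=x^2+(x-c-d)^2. \tag{3.2}$$

Indeed, apply one step at two different points. Let $\hat d$, $\hat c$ and $\hat x$ be the differences of the values of $d$, of the values of $c$ and of the results. Monotonicity of the normal cone gives $\langle\hat x-\hat c,\hat x-\hat d\rangle\le0$, so $\|\hat x\|^2\le\|\hat d\|^2+\|\hat c\|^2$. Hence, for $l<l_*$, the step is a contraction with factor $\sqrt{r^2+l^2}$, and (1.1) has a unique solution.

**Definition.** A *schedule* is a sequence $J=(J_1,\dots,J_N)$ of sets of indices. A *method with schedule $J$* is any deterministic procedure of the following kind. In round $k$ it calls each $G_j$, $j\in J_k$, once, at points depending arbitrarily on the answers from earlier rounds. After round $N$ it outputs a point $\bar x$. The *minimax error* is

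$$\mathcal E(J)=\inf_{\text{methods}}\ \sup\|\bar x-x_*\|.$$

The supremum is over all $G_1,\dots,G_m$ of the prescribed types and all solutions $\zeta_*$ with $\|x_*\|\le1$.

For (1.1), any starting point and any bound on the initial distance reduce to this normalization by translation and scaling. One step of the gradient projection, variable-step, relaxed or inertial method in [6] has the schedule $(\{F,c\},\{\mathcal P\})$. One step of the two-step or extragradient method fits into two such cycles.

We now associate a semidefinite program with $J$. For each $j\in J_k$, introduce numbers $A_{jk},B_{jk},D_{jk}\ge0$ with $D_{jk}^2\le A_{jk}B_{jk}$. For $j\notin J_k$ these numbers are zero. Define weights and quadratic forms by

$$\alpha_{jk}=\sum_{i\le k}D_{ji},\qquad Q_k=x^2-4\sum_j\alpha_{jk}\,p_ju_j,\qquad M_{jk}=A_{jk}p_j^2+2D_{jk}p_ju_j+B_{jk}u_j^2.$$

In particular, $Q_0=x^2$. Let $\Gamma(J)$ be the supremum of $\gamma$ subject to

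$$\begin{gathered}
Q_{k-1}\ge\sum_{j\in J_k}M_{jk}\quad(k=1,\dots,N),\qquad Q_N\ge\gamma x^2,\\
A_{jk}=B_{jk}=D_{jk}\ \text{ for type (M)},\qquad A_{jk},B_{jk}\le\alpha_{jk}\ \text{ for type (S)}.
\end{gathered} \tag{3.3}$$

All these conditions are linear constraints or linear matrix inequalities of order $2$ or $n$. Zero weights are feasible with $\gamma=1$, so $\Gamma(J)\ge1$. Every feasible point defines a method.

**Algorithm 3.1**

**Data:** A feasible point of (3.3).

**Step 0:** Set $k=1$, $\zeta_0=0$, and $\bar p_j=\bar u_j=0$ for all $j$.

**Step 1:** For each $j\in J_k$ with $D_{jk}>0$, put $s=\sqrt{A_{jk}/B_{jk}}$ and $v=(sp_j+u_j)(\zeta_{k-1})$. Call $G_j$ at the point $w$ in the table, and use the answer $(p,u)$ to form $\xi_{jk}$ and $\eta_{jk}$.

| case | $w$ | $\xi_{jk}$ | $\eta_{jk}$ |
|---|---|---|---|
| (M) or (N) | $v/s$ | $p$ | $su$ |
| (S), $s\le1$ | $v+(1-s)\bar p_j$ | $\bar p_j+(p-\bar p_j)/s$ | $u$ |
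| (S), $s>1$ | $(v+(s-1)\bar u_j)/s$ | $p$ | $\bar u_j+s(u-\bar u_j)$ |

**Step 2:** For the same indices $j$, update

$$\bar p_j\leftarrow\bar p_j+\frac{D_{jk}}{\alpha_{jk}}(\xi_{jk}-\bar p_j),\qquad \bar u_j\leftarrow\bar u_j+\frac{D_{jk}}{\alpha_{jk}}(\eta_{jk}-\bar u_j).$$

**Step 3:** Let $\zeta_k$ be the minimizer of least norm of

$$\|x\|^2-4\sum_j\alpha_{jk}\langle p_j(\zeta)-\bar p_j,\,u_j(\zeta)-\bar u_j\rangle,\qquad \zeta\in H^n.$$

**Step 4:** If $k=N$, output the first coordinate $\bar x$ of $\zeta_N$. Otherwise set $k\leftarrow k+1$ and go to Step 1.

We show below that Step 3 is well defined. It is a linear system with an $n\times n$ scalar matrix that does not depend on the answers. For (1.1), the state of the method consists of the six vectors $\bar p_j,\bar u_j$.

## 4. MAIN RESULTS

**Theorem 3.** *Consider a monotone system (2.2) and a schedule $J$ with $N$ rounds. The value $\Gamma(J)$ is finite and attained. Algorithm 3.1, run with an optimal point of (3.3), satisfies*

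$$\|\bar x-x_*\|\le\Gamma(J)^{-1/2}\|x_*\|$$

*for every solution. If $\dim H\ge(m+n)(N+1)$, then*

$$\mathcal E(J)=\Gamma(J)^{-1/2}.$$

*In particular, for $\dim H\ge6(N+1)$ this is the exact minimax error for problem (1.1), with the forms (2.3) and the types determined by which of $F$ and $c$ are assumed to be gradients.*

*Proof.* The first part of the proof uses a quadratic model in the spirit of Nesterov's estimate sequences [14]. The third part uses a resisting oracle, an idea of Nemirovsky and Yudin [13].

**Part 1: the upper bound.** Take any feasible point of (3.3) and put

$$V_k(\zeta)=\|x\|^2-4\sum_{i\le k}\sum_jD_{ji}\langle p_j(\zeta)-\xi_{ji},\,u_j(\zeta)-\eta_{ji}\rangle,$$

omitting the terms with $D_{ji}=0$. The vectors $\bar p_j$ and $\bar u_j$ are the averages of the $\xi_{ji}$ and $\eta_{ji}$ with weights $D_{ji}$. Hence $V_k$ differs from the function in Step 3 by a constant. We claim that

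$$V_k(\zeta)\ge Q_k[\zeta-\zeta_k]\quad\forall\zeta\in H^n. \tag{4.1}$$

This is clear for $k=0$. Each row of the table gives $s\xi_{jk}+\eta_{jk}=v$. Moreover, $D_{jk}s\le A_{jk}$ and $D_{jk}/s\le B_{jk}$. Using $4s\langle y,y'\rangle\le\|sy+y'\|^2$, we obtain

$$4D_{jk}\langle p_j(\zeta)-\xi_{jk},u_j(\zeta)-\eta_{jk}\rangle\le\frac{D_{jk}}s\|(sp_j+u_j)(\zeta-\zeta_{k-1})\|^2\le M_{jk}[\zeta-\zeta_{k-1}].$$

Thus (4.1) for $k-1$ and (3.3) imply $V_k\ge0$. The quadratic part of $V_k$ is $Q_k$. After diagonalizing $Q_k$, nonnegativity shows that $Q_k\geq0$ and that the linear part of $V_k$ vanishes along its kernel. So the minimum is attained, and $V_k(\zeta)=V_k(\zeta_k)+Q_k[\zeta-\zeta_k]$. This proves (4.1).

Fix $j$ and write $p_*=p_j(\zeta_*)$, $u_*=u_j(\zeta_*)$. We next show that

$$\sum_kD_{jk}\langle\xi_{jk}-p_*,\eta_{jk}-u_*\rangle\ge0. \tag{4.2}$$

For type (M) we have $s=1$, and for type (N) the normal cone is invariant under positive scaling. In both cases $(\xi_{jk},\eta_{jk})\in G_j$, and (4.2) follows from monotonicity.

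For type (S), let $G_j$ be the graph of $\partial g$, and set

$$E(p)=g(p)-g(p_*)-\langle u_*,p-p_*\rangle,\qquad \tilde E(u)=g^*(u)-g^*(u_*)-\langle p_*,u-u_*\rangle.$$

These functions are convex and nonnegative. They satisfy $E(p)+\tilde E(u)\ge\langle p-p_*,u-u_*\rangle$, with equality on $G_j$. Let $W_k=\alpha_{jk}(E(\bar p_j)+\tilde E(\bar u_j))$, evaluated after round $k$, with $W_k=0$ if $\alpha_{jk}=0$.

Consider a call with $s\le1$. Put $D=D_{jk}$ and $t=D/s$, so that $D\le t\le B_{jk}\le\alpha_{jk}$. If $\bar p,\bar u$ are the old averages, then $D\xi_{jk}=tp-(t-D)\bar p$. The new averages are the convex combinations

$$\frac{(\alpha_{jk}-t)\bar p+tp}{\alpha_{jk}},\qquad\frac{(\alpha_{jk}-D)\bar u+Du}{\alpha_{jk}}.$$

It follows that

$$D\langle\xi_{jk}-p_*,u-u_*\rangle\ge tE(p)-(t-D)E(\bar p)+D\tilde E(u)\ge W_k-W_{k-1}.$$

If $\alpha_{j,k-1}=0$, then $t=D$ and the terms with $\bar p,\bar u$ are absent. Otherwise these terms are finite by induction. The case $s>1$ is symmetric, with $t=Ds\le A_{jk}\le\alpha_{jk}$. Summation over $k$ gives (4.2).

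Combining (3.3), (4.1) and (4.2), we get

$$\gamma\|\bar x-x_*\|^2\le Q_N[\zeta_*-\zeta_N]\le V_N(\zeta_*)\le\|x_*\|^2.$$

**Part 2: the dual program.** Let $Z_1,\dots,Z_{N+1}$ be positive semidefinite $n\times n$ matrices. Identifying linear forms with their coefficient vectors, write $Z_k(p,u)=p^TZ_ku$. Put

$$T_{jk}=\sum_{i>k}Z_i(p_j,u_j).$$

Let $a_{jk},b_{jk}\ge0$ be further variables, fixed at zero unless $j\in J_k$ and $j$ has type (S).

Consider the minimization of $\sum_kZ_k(x,x)$ subject to $Z_{N+1}(x,x)\ge1$ and to one constraint for each $j\in J_k$. For type (M) the constraint is

$$Z_k(p_j+u_j,p_j+u_j)+4T_{jk}\ge0. \tag{4.3}$$

For types (S) and (N) it is

$$2\sqrt{(Z_k(p_j,p_j)+a_{jk})(Z_k(u_j,u_j)+b_{jk})}+2Z_k(p_j,u_j)+4T_{jk}-\sum_{i\ge k}(a_{ji}+b_{ji})\ge0. \tag{4.4}$$

This becomes a semidefinite program when the square root is replaced by a variable $t_{jk}$ satisfying

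$$\begin{pmatrix}Z_k(p_j,p_j)+a_{jk}&-t_{jk}\\-t_{jk}&Z_k(u_j,u_j)+b_{jk}\end{pmatrix}\succeq0.$$

Give this matrix inequality the multiplier $\begin{pmatrix}A_{jk}&D'_{jk}\\D'_{jk}&B_{jk}\end{pmatrix}\succeq0$. Give (4.3) and (4.4) the multipliers $D_{jk}\geq0$, and the remaining constraint the multiplier $\gamma\geq0$. For type (M), put $A_{jk}=B_{jk}=D_{jk}$. Minimization over $t_{jk}$ forces $D'_{jk}=D_{jk}$, and the Lagrangian then equals

$$\gamma+\sum_{k=1}^N\operatorname{tr}\Big(\big(Q_{k-1}-\sum_jM_{jk}\big)Z_k\Big)+\operatorname{tr}\big((Q_N-\gamma x^2)Z_{N+1}\big)+\sum_{j,k}\big((\alpha_{jk}-A_{jk})a_{jk}+(\alpha_{jk}-B_{jk})b_{jk}\big).$$

Here quadratic forms are identified with their symmetric matrices. So the Lagrange dual is (3.3).

To check strict feasibility, take $Z_k=R^{N+2-k}I$ with $R$ large. For calls of type (S), take

$$a_{jk}=R^{N+2-k}(|u_j|^2+1),\qquad b_{jk}=R^{N+2-k}(|p_j|^2+1).$$

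Divide the left sides of (4.3) and (4.4) by $R^{N+2-k}$ and let $R\to\infty$. The limit is $|p_j+u_j|^2>0$ for types (M) and (S), and $2(|p_j||u_j|+p_j^Tu_j)>0$ for type (N). It remains to take $t_{jk}$ slightly below the square root.

The objective is nonnegative. By Theorem 2, its infimum equals $\Gamma(J)$, and $\Gamma(J)$ is finite and attained.

**Part 3: the lower bound.** Take a feasible point of the minimization problem, with value $\gamma'$. The constraints (4.3) and (4.4) are positively homogeneous. After division by $\gamma'$ they still hold, and

$$\sum_kZ_k(x,x)=1,\qquad Z_{N+1}(x,x)\ge1/\gamma'. \tag{4.5}$$

Fix any method with schedule $J$. We construct its answers round by round, together with subspaces $H_0=\{0\}\subset H_1\subset\cdots$.

Let $H_k'$ be spanned by $H_{k-1}$ and the query points of round $k$. For $k=N+1$, use the output $\bar x$ in place of the query points. Choose $\theta_k\in H^n$ whose components are orthogonal to $H_k'$ and have Gram matrix $Z_k$. Let $H_k$ be spanned by $H_k'$ and these components. The dimension grows by at most $m+n$ at each stage, so the choices are possible. All answers in round $k$ will lie in $H_k\times H_k$.

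Put $\zeta_*=\theta_1+\dots+\theta_{N+1}$. By (4.5) and orthogonality,

$$\|x_*\|=1,\qquad\|\bar x-x_*\|^2\ge1/\gamma'. \tag{4.6}$$

It remains to choose the answers so that they come from a system which $\zeta_*$ solves. This is done separately for each $j$. We drop the index $j$ from $T_{jk},a_{jk},b_{jk}$ and write

$$\pi_k=p_j(\theta_k),\qquad\nu_k=u_j(\theta_k),\qquad P_k=\sum_{i\le k}\pi_i,\qquad U_k=\sum_{i\le k}\nu_i.$$

The numbers $T_k$ are known in advance, and $\langle P_k,U_k\rangle=T_0-T_k$. Also $p_*=P_{N+1}$ and $u_*=U_{N+1}$. Answers already given are denoted by $(p^i,u^i)$.

*Type (M).* For $p,u\in H_k$ put

$$\Delta(p,u)=\langle p-P_k,u-U_k\rangle+T_k.$$

This number does not change when $k$ increases, and for $k=N+1$ it equals $\langle p-p_*,u-u_*\rangle$. We keep the set of answers monotone, with $\Delta(p^i,u^i)\ge0$.

Let $w$ be the query in round $k$, and let $h\ge0$ be the left side of (4.3). If $p,u\in H_k$ and $p+u\in H_k'$, then

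$$4\Delta(p,u)=\|p+u-P_{k-1}-U_{k-1}\|^2+h-\|p-u-(P_k-U_k)\|^2. \tag{4.7}$$

Consequently, the assignment

$$(p^i+u^i,0)\mapsto p^i-u^i,\qquad(P_{k-1}+U_{k-1},\sqrt h)\mapsto P_k-U_k$$

is a nonexpansive map from a subset of $H_k'\times\mathbb R$ into $H_k$. Extend it by Theorem 1(a), and let $v$ be its value at $(w,0)$. We answer with $p=(w+v)/2$ and $u=(w-v)/2$. Nonexpansiveness and (4.7) show that both required properties are preserved.

At the end, the answers together with $(p_*,u_*)$ form a monotone set. Let $G_j$ be a maximal monotone set containing it.

*Types (S) and (N).* Put $a_k^+=\frac14\sum_{i>k}a_i$ and $b_k^+=\frac14\sum_{i>k}b_i$. To each answer we attach numbers $\varphi^i,\psi^i$ with $\varphi^i+\psi^i=\langle p^i,u^i\rangle$. We keep these quadruples compatible, and we require that after round $k$

$$\varphi^i+T_0\ge\langle p^i,U_k\rangle+b_k^+,\qquad\psi^i\ge\langle P_k,u^i\rangle+a_k^+. \tag{4.8}$$

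For type (N) we also require $\varphi^i=0$. A round in which $G_j$ is not called preserves these conditions.

Let $w$ be the query in round $k$. We work temporarily in $H\oplus\mathbb R^2$, and set

$$\tilde\pi=(\pi_k,\sqrt{a_k},0),\qquad\tilde\nu=(\nu_k,0,\sqrt{b_k}).$$

Let $\Pi$ be the orthogonal projector onto the span of $\|\tilde\nu\|\tilde\pi-\|\tilde\pi\|\tilde\nu$. Its range is orthogonal to $H_k'$, and

$$\langle\Pi\tilde\pi,\Pi\tilde\nu\rangle=\tfrac12\big(\langle\pi_k,\nu_k\rangle-\|\tilde\pi\|\|\tilde\nu\|\big).$$

This identity also holds when the spanning vector is zero. Define an auxiliary quadruple by

$$p'=P_{k-1}+\Pi\tilde\pi,\quad u'=U_{k-1}+\Pi\tilde\nu,\quad\varphi'=-a_{k-1}^+,\quad\psi'=T_0-b_{k-1}^+.$$

Condition (4.4) says precisely that

$$\varphi'+\psi'-\langle p',u'\rangle=T_k+\tfrac12\big(\langle\pi_k,\nu_k\rangle+\|\tilde\pi\|\|\tilde\nu\|\big)-a_{k-1}^+-b_{k-1}^+\ge0.$$

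Together with (4.8) for $k-1$, this shows that the earlier quadruples and the auxiliary one are compatible. Let $g$ be their envelope.

Decompose $w=\check p+\check u$ with $\check u\in\partial g(\check p)$. Since $\check p\in\operatorname{dom}g$, both $\check p$ and $\check u$ lie in $H_k'+\operatorname{ran}\Pi$. Write

$$\check p=(p,t_1,t_2),\qquad\check u=(u,-t_1,-t_2),$$

so that $p,u\in H_k$ and $p+u=w$. We answer with $(p,u)$ and attach the numbers

$$\varphi=g(\check p)+t_2^2,\qquad\psi=g^*(\check u)+t_1^2.$$

Their sum is $\langle\check p,\check u\rangle+t_1^2+t_2^2=\langle p,u\rangle$. By (2.1) and the Fenchel–Young inequality, $\varphi+\psi^i\ge\langle p,u^i\rangle$ and $\varphi^i+\psi\ge\langle p^i,u\rangle$. Thus compatibility is preserved.

The vectors $\tilde\pi-\Pi\tilde\pi$ and $\tilde\nu-\Pi\tilde\nu$ are orthogonal to $H_k'+\operatorname{ran}\Pi$. Applying (2.1) to the auxiliary quadruple therefore gives

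$$\begin{aligned}
\varphi+\psi'&\ge\langle\check p,u'\rangle+t_2^2=\langle p,U_k\rangle+t_2\sqrt{b_k}+t_2^2\ge\langle p,U_k\rangle-b_k/4,\\
\psi+\varphi'&\ge\langle p',\check u\rangle+t_1^2=\langle P_k,u\rangle-t_1\sqrt{a_k}+t_1^2\ge\langle P_k,u\rangle-a_k/4.
\end{aligned}$$

This is (4.8) for the new answer. For the earlier answers (4.8) persists, because they are orthogonal to $\pi_k,\nu_k$, and $a_k^+,b_k^+$ do not increase. For type (N), all $a_i$ and $b_i$ vanish. Then $g$ is an indicator function, $t_1=t_2=0$, and $\varphi=0$, as required.

At the end, (4.8) shows that we may add the quadruple $(p_*,u_*,0,T_0)$ and keep compatibility; here $T_0=\langle p_*,u_*\rangle$. Let $G_j$ be the graph of the subdifferential of the resulting envelope. It contains $(p_*,u_*)$ and all the answers. For type (N) it is the graph of the normal cone map of a polytope.

We have constructed a system of the prescribed types with solution $\zeta_*$. The method is deterministic, so on this system it makes the same queries and outputs the same $\bar x$. By (4.6), $\mathcal E(J)^2\ge1/\gamma'$. Letting $\gamma'$ tend to $\Gamma(J)$ completes the proof. $\square$

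**Remark.** Unconstrained smooth strongly convex minimization is the case $n=m=1$, with type (S), $p_1=x$, $u_1=-qx$ and $q=\mu/L$. The choice $B_k=\alpha_k$, $A_k=D_k^2/\alpha_k$, with equality in (3.3), gives

$$((1-q)\alpha_k-\alpha_{k-1})^2=\alpha_k(1+4q\alpha_{k-1}),\qquad\gamma=1+4q\alpha_N.$$

This agrees with the known exact bound of [4,20].

In the rest of the paper we consider problem (1.1), and **we assume that $0<l<l_*$ and $\dim H=\infty$.**

**Lemma 1.** *The constraint of round $k$ in (3.3) implies $Q_{k-1}\ge0$ and $Q_k\ge0$. Conversely, if $J_k=\{\mathcal P\}$ and these two inequalities hold, then the constraint holds for suitable $A_{\mathcal Pk},B_{\mathcal Pk}$. Consequently, replacing a round $\{\mathcal P\}$ by several consecutive such rounds does not change $\mathcal E(J)$.*

*Proof.* The forms $M_{jk}$ and $M_{jk}-4D_{jk}p_ju_j$ are nonnegative, which gives the first claim.

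For the converse, put $D=D_{\mathcal Pk}$. If $D=0$, take $A=B=0$. Otherwise, minimize $Q_{k-1}$ with $p_{\mathcal P}=p$ and $u_{\mathcal P}=u$ fixed. The result is a form $A'p^2+2epu+B'u^2$. This form is nonnegative, and it remains so after subtracting $4Dpu$. Hence

$$|e-D|\le\sqrt{A'B'}-D.$$

With $s=\sqrt{A'/B'}$, this says that the form dominates $Dsp^2+2Dpu+(D/s)u^2$. So we can take $A=Ds$ and $B=D/s$.

It follows that consecutive projection rounds can be merged in any feasible point. The last claim now follows from Theorem 3. $\square$

**Theorem 4.** *Let $F$ and $c$ have type (M). Let $J=(I_1,\{\mathcal P\},\dots,I_K,\{\mathcal P\})$, where $I_k\subset\{F,c\}$. Then $\mathcal E(J)^{-2}$ is the maximum of $\min\{X_K,Y_K\}$ over nondecreasing sequences satisfying*

$$X_0=Y_0=1,\qquad r^2X_k+l^2Y_k\le\min\{X_{k-1},Y_{k-1}\}, \tag{4.9}$$

*with $X_k=X_{k-1}$ if $F\notin I_k$, and $Y_k=Y_{k-1}$ if $c\notin I_k$. In particular:*

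*(a) For $K$ cycles $(\{F,c\},\{\mathcal P\})$ we have $\mathcal E^2=(r^2+l^2)^K$, and method (3.1) is optimal.*

*(b) For $K$ cycles $(\{F\},\{\mathcal P\},\{c\},\{\mathcal P\})$ we have $\sigma^K\le\mathcal E^2\le\sigma^{K-1}$, where $\sigma$ is the larger root of*

$$(\sigma-r^2)(\sigma-l^2)=\sigma r^2l^2. \tag{4.10}$$

*This root satisfies $\max\{r^2,l^2\}<\sigma<r^2+l^2$.*

*Proof.* By (2.3), the forms in (3.3) are

$$Q=x^2+\alpha_F(d^2-r^2x^2)+\alpha_c(c^2-l^2x^2)+2\alpha_{\mathcal P}(x-c)(x-d),$$

and $M_F+M_c=(r^2D_F+l^2D_c)x^2$. Evaluation at $(x,d,c)=(1,1,0)$ and $(1,0,1)$ shows that $Q\ge tx^2$ implies

$$t\le1+\min\{\alpha_F,\alpha_c\}-r^2\alpha_F-l^2\alpha_c. \tag{4.11}$$

By (3.2), the converse holds when $\alpha_{\mathcal P}=\min\{\alpha_F,\alpha_c\}$. This choice of $\alpha_{\mathcal P}$ is nondecreasing, and by Lemma 1 it can be made in each projection round.

Put $\varepsilon=1-r^2-l^2>0$, $X=1+\varepsilon\alpha_F$ and $Y=1+\varepsilon\alpha_c$. By (4.11), the constraints of the rounds $I_k$ become (4.9). The final value of the right side of (4.11) is at most $\min\{X_K,Y_K\}$, with equality if $X_K=Y_K$. Truncating both sequences at the level $\min\{X_K,Y_K\}$ preserves (4.9) and makes their final values equal. This proves the first assertion.

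(a) By (4.9), $\min\{X_k,Y_k\}\le(r^2+l^2)^{-k}$, and equality is attained with $X_k=Y_k$. Method (3.1) achieves the resulting error, as shown in Section 3.

(b) The difference of the two sides of (4.10) is negative at $\max\{r^2,l^2\}$ and positive at $r^2+l^2$. This locates $\sigma$. Index the sequences by complete cycles. The constraints are

$$r^2X_k+l^2Y_{k-1}\le\min\{X_{k-1},Y_{k-1}\},\qquad r^2X_k+l^2Y_k\le\min\{X_k,Y_{k-1}\}.$$

Put $t=r^2/(\sigma-l^2)=(\sigma-r^2)/(\sigma l^2)$, so that $1<t<1/\sigma$. Substitution shows that $X_k=\sigma^{1-k}$ and $Y_k=t\sigma^{1-k}$, $k\ge1$, are feasible. Hence $\mathcal E^2\le\sigma^{K-1}$.

In the other direction, bound the two minima by $X_{k-1}$ and $Y_{k-1}$, respectively. Add the constraints with weights $r^2$ and $\sigma-r^2$. By (4.10), the quantity

$$\Phi_k=\sigma r^2X_k+l^2(\sigma-r^2)Y_k$$

satisfies $\Phi_k\le\Phi_{k-1}/\sigma$. Therefore $\min\{X_K,Y_K\}\le\sigma^{-K}$. $\square$

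By part (a), no choice of parameters in the relaxed, two-step, inertial or extragradient methods improves the worst case of (3.1) under (1.2) alone, for the same number of cycles. The situation changes when $F$ is a gradient.

**Theorem 5.** *Let $F$ have type (S) and let $c$ have type (M). Put $q=\mu/L$ and $\delta=(1-\sqrt q)/(1+\sqrt q)$. Let $\rho\in(1-\sqrt q,1)$ be the unique solution of*

$$\frac l\rho=\begin{cases}\sqrt{1-\dfrac{4(1-q)^2}{\rho^2(3+q-\rho^2)^2}},&\rho^2\le1-\sqrt q,\\[3mm]\dfrac{\rho^2-\delta^2}{\rho^2+\delta^2},&\rho^2\ge1-\sqrt q.\end{cases} \tag{4.12}$$

*For $K$ cycles $(\{F,c\},\{\mathcal P\})$ we have*

$$\rho^K\le\mathcal E\le C_1\rho^K,$$

*where $C_1$ depends only on $q$ and $l$. Moreover, $1-\rho\ge(l_*-l)/4$.*

*Proof.* For $1-\sqrt q<\rho<1$ put

$$s=\max\{1-\rho^2,\sqrt q\},\quad a=\frac{s-q}{s+q},\quad b=\frac{1-s}{1+s},\quad\lambda=\frac{\sqrt{(\rho^2-a^2)(\rho^2-b^2)}}{\rho^2+ab}.$$

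Then $0<b\le a<\rho$. Indeed, $b\le a$ is equivalent to $s^2\ge q$. If $s=\sqrt q$, then $a=b=\delta<\rho$. If $s=1-\rho^2$, then $a<\rho$ is equivalent to $(1-\rho)^2<q$.

Substitution in $1-\lambda^2=\rho^2(a+b)^2/(\rho^2+ab)^2$ shows that $\lambda$ is the right side of (4.12). It increases continuously from $0$ to $l_*$, so the equation $l=\rho\lambda$ has exactly one solution.

On the second branch, $(\rho\lambda)'=\lambda+1-\lambda^2\le5/4$. On the first branch, $1-\rho\ge\sqrt q/2\ge l_*/4$. In either case $1-\rho\ge(l_*-l)/4$.

Introduce the linear forms

$$y=\frac{(1+s)(1+q)}{2(s+q)}(d-x),\qquad z=x+y,\qquad w=ax-by.$$

With $\omega=(s+q)/(1+q)$, we have $sp_F+u_F=\omega w$ and $sp_F-u_F=\omega z$. Also,

$$\rho^2z^2-w^2=(\rho^2-a^2)x^2+2(\rho^2+ab)xy+(\rho^2-b^2)y^2. \tag{4.13}$$

*Upper bound.* Put $\beta=(\rho^2-a^2)/l^2$ and

$$S=z^2-w^2+\beta(c^2-l^2x^2)-2(1+ab/\rho^2)(x-c)y,\qquad S_0=w^2+\beta l^2x^2.$$

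By (4.13) and the definition of $\lambda$,

$$\rho^2S-(1-\rho^2)S_0=(\rho^2-b^2)y^2+2(\rho^2+ab)cy+\frac{\rho^2-a^2}{\lambda^2}c^2\ge0. \tag{4.14}$$

Let $t_k=t_1\rho^{2-2k}$. After cycle $k$, take $\alpha_F=st_k/\omega^2$ and $\alpha_c=\beta t_k$. Take $\alpha_{\mathcal P}$ to be the positive multiple of $t_k$ for which $Q_{2k}=x^2+t_kS$.

The first round is feasible with $A=B=D$ if $t_1>0$ is small enough. In cycle $k\ge2$, take $A_F=sD_F$ and $B_F=D_F/s$. Both are at most $\alpha_F$, since $D_F=(1-\rho^2)\alpha_F$. By (4.14),

$$M_F+M_c=(t_k-t_{k-1})S_0\le t_{k-1}S\le Q_{2k-2}.$$

The projection rounds are feasible by Lemma 1. Finally, (4.14) gives $\Gamma\ge t_K(\rho^{-2}-1)(\rho^2-a^2)$, which is the required upper bound on $\mathcal E$.

*Lower bound.* Choose $\zeta\in(\mathbb R^2)^3$ with

$$\|x\|=1,\qquad\|y\|^2=\frac{\rho^2-a^2}{\rho^2-b^2}\le1,\qquad\langle x,y\rangle=-\lambda\|y\|,\qquad c=-\frac{\lambda y}{\|y\|}.$$

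Then $\langle x-c,y\rangle=0$ and $\|c\|=l/\rho$. By (4.13), $\|w\|=\rho\|z\|$. Write $p=p_F(\zeta)$ and $u=u_F(\zeta)$, and put

$$e=s^2\|p\|^2-\|u\|^2=\omega^2\big(a-b\|y\|^2+(a-b)\langle x,y\rangle\big)\ge0.$$

If $s=\sqrt q$, then $e=0$. Hence $e/s=e/(1-\rho^2)$ in both cases.

Take any feasible point of (3.3). Let $\alpha_k$ be the weight of $F$ after $k$ cycles, and let $\Phi_k=Q_{2k}[\zeta]$. In cycle $k$ we have $A_F+s^2B_F\ge2sD_F$ and $B_F\le\alpha_k$. Thus

$$M_F[\zeta]\ge\frac{D_F}s\|sp+u\|^2+e\Big(\frac{D_F}s-\alpha_k\Big),\qquad M_c[\zeta]=l^2D_c.$$

On the other hand, the properties of $\zeta$ give

$$\Phi_k-\Phi_{k-1}=(\rho^{-2}-1)\Big(\frac{D_F}s\|sp+u\|^2+l^2D_c\Big).$$

Since $D_F=\alpha_k-\alpha_{k-1}$, the constraint $\Phi_{k-1}\ge M_F[\zeta]+M_c[\zeta]$ implies

$$\rho^2(\Phi_k+e\alpha_k)\le\Phi_{k-1}+e\alpha_{k-1}.$$

As $\Phi_0=1$ and $\alpha_0=0$, we get $\gamma\le\Phi_K\le\rho^{-2K}$. Theorem 3 completes the proof. $\square$

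For comparison, the rate in Theorem 4(a) satisfies

$$1-\sqrt{r^2+l^2}\le l_*^2-l^2\le4\sqrt q\,(l_*-l).$$

So the gradient structure increases the gap between the rate and $1$ by a factor of at least $\frac1{16}\sqrt{L/\mu}$, uniformly in $l<l_*$. As $l\to0$, the rate $\rho$ tends to $1-\sqrt q$, the rate of the triple momentum method [22] and of its proximal version [21].

## CONCLUSION

For quasi-variational inequalities (1.1) under condition (1.2), and more generally for monotone systems, one semidefinite program gives both the exact minimax error and an optimal method for a prescribed schedule. It shows that gradient projection is optimal for its own schedule when no gradient structure is assumed. It also shows that a different order of evaluations, or a gradient operator, permits faster convergence.

The lower bounds concern deterministic methods in sufficiently large dimension. We have not determined the exact error for randomized methods, for methods that choose the schedule during the computation, or in a fixed small dimension.
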